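# Patience Forces Information Aggregation between Two Observational Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two equally patient players each receive one signal about a common state, then repeatedly choose binary actions and watch each other. We show that as the effective horizon $\Gamma$ grows, payoffs in *every* Nash equilibrium converge to the complete-information payoff. The signals need not be symmetric, and strategies may be mixed and non-monotonic. The result holds for exponential-family signals with smooth densities and log-concave tails, and for smooth bounded signals whose extreme values are decisive. In the bounded case, and in the normal model with arbitrary precisions, the loss is $O(\Gamma^{-1/2}\log\Gamma)$. By contrast, myopic play in the normal model makes a permanent mistake with positive probability whenever the precisions differ.

## 1. Introduction

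Two people who face the same decision again and again can learn from each other's choices. But a choice is a poor message. It carries one bit, it is costly when it goes against the sender's beliefs, and the sender gains nothing from the receiver being right. It is therefore unclear how much they end up sharing.

Migrow (2023) studies this problem for two forward-looking players with continuous signals and binary actions. When the signal structure is symmetric, he finds that myopic play is an equilibrium and that it eventually pools all decision-relevant information. Under a generic form of asymmetry, myopic play is not an equilibrium of the infinite game: some types profit from imitating other types in order to extract information. His analysis does not say what takes its place.

We ask how much this incentive to imitate can achieve. Does it only disturb one particular profile, or does it rule out *all* profiles that waste information?

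For equally patient players, and under regularity conditions on the signals, it rules out all profiles that waste more than a vanishing amount. Let $\Gamma$ be the sum of the discount weights, so that $\Gamma=1/(1-\delta)$ in the infinite game. Theorem 1 shows that the loss relative to complete information tends to zero as $\Gamma\to\infty$, uniformly over Nash equilibria. It covers finite games as well. It applies to exponential-family signals with smooth densities and log-concave tails, and to smooth bounded signals whose extreme values are decisive. For the latter, and for Migrow's normal example with any precisions, the loss is $O(\Gamma^{-1/2}\log\Gamma)$.

We construct no equilibrium. The proof uses two deviations that are always available: a player can behave like a nearby type, and she can ignore her partner and repeat one action forever.

First, we bound the loss by the frequency of disagreement. The possibility of imitating nearby types gives each player an envelope condition. When the two conditions are added with suitable weights, every mistake that the players make *together* enters with the same sign. Only disagreement can offset such mistakes.

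Second, we show that disagreement lasts for at most about $\sqrt\Gamma$ periods. A type who is almost certain of the right action takes it. Each disagreement therefore eliminates an extreme slice of some player's types, and an information count limits how often this can happen.

**Related Literature.** Gale and Kariv (2003) and Rosenberg, Solan and Vieille (2009) show that observational learners eventually agree unless they are indifferent. Their agreement need not be on the right action. Mossel, Sly and Tamuz (2015) and Mossel et al. (2020) obtain correct learning in all equilibria by letting the number of players grow, and Mueller-Frank (2014) obtains aggregation when actions are rich. We keep two players and two actions, and let patience grow. Huang, Strack and Tamuz (2024), Brandl (2025) and Liu (2026) study the speed of learning when new signals keep arriving.

The closest result on patience is the folk theorem of Rosenberg, Solan and Vieille (2013). Their two players have finitely many signals, and each cares about a separate, independent state. If each holds information that is valuable to the other, all feasible and individually rational payoffs are limits of equilibrium payoffs, including the payoff from exchanging nothing. With our common state and continuous signals, the limit set is a single point.

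Ostrovsky (2012) proves aggregation in all equilibria of markets for separable securities, where traders are paid for information. Frongillo, Neyman and Waggoner (2021) show that agreement implies accuracy under a substitutes condition, for agents who follow a given protocol. We derive an implication of that kind from incentive constraints.

Some of our ingredients are familiar. Coarse incentive-compatible decision rules appear in Li, Rosen and Suen (2001). Extreme types discipline such rules here much as the "no incentive to separate" condition of Chen, Kartik and Sobel (2008) does in cheap talk. Sato and Shirakawa (2026) use envelope conditions in common-value allocation without transfers. Counting disagreements by the progress of an outside observer follows Aaronson (2005), whose agents report sincerely.

## 2. Model

Players $a$ and $b$ simultaneously choose actions $z_i(t)\in\{-1,+1\}$ at dates $t=0,1,\dots,\bar T$, where $\bar T\le\infty$. Past actions are public. The state $x\in\mathbb R$ and the payoffs are never observed during play. Before date 0, player $i$ privately observes a signal $s_i$. The other player is called $j$.

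*Payoffs*: The players share a discount factor $\delta\in(0,1]$, and the *effective horizon* $\Gamma=\sum_{t=0}^{\bar T}\delta^t$ is finite. The stage payoff is $z_i(t)x$. Player $i$'s *loss* relative to complete information is
$$
L_i=\mathbb E\,\big|\mathbb E[x\mid s_a,s_b]\big|-\frac1\Gamma\,\mathbb E\sum_{t=0}^{\bar T}\delta^t z_i(t)x\ \ge 0 .
$$

*Signals*: We assume one of the following two conditions.

**[S.1]** *Exponential families.* The prior $F$ has a finite second moment and gives positive probability to each sign of $x$. The signals are conditionally independent, with densities $g_i(s)e^{xs-A_i(x)}$ on $\mathbb R$. Each $g_i$ is a positive, continuously differentiable probability density that is log-concave on both tails.

**[S.2]** *Bounded signals with decisive extremes.* The state is integrable, the signals have a joint density $p$ on $[0,1]^2$, and
$$
\mathbb E[x\mid s_a,s_b]\,p(s_a,s_b)=(s_a+s_b-1)\,\rho(s_a,s_b),
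$$
where $\rho$ is positive and continuously differentiable on the closed square.

Condition [S.1] includes normal noise of any two precisions, after rescaling the signals. The *normal model* is the case in which the prior is also normal with mean zero. Condition [S.2] does not require conditional independence. It includes equally likely states $\pm1$ with conditionally independent private beliefs that have positive, continuously differentiable densities on $[0,1]$. Neither condition imposes symmetry.

*Strategies and equilibrium*: A *plan* assigns a mixed action to each history, and a strategy measurably assigns a plan to each signal. In a Nash equilibrium, almost every type uses an optimal plan. We make no assumption on off-path beliefs, so our results apply to all perfect Bayesian equilibria.

Nash equilibria exist. Balder (1988) proves existence for Bayesian games with compact metric action sets, integrably bounded payoffs that are continuous in actions, and types whose law is absolutely continuous with respect to the product of its marginals. Take pure plans as the actions and apply Kuhn's theorem.

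Throughout, $C$ denotes a constant that depends only on the signal structure and may change between occurrences.

## 3. Positions, Plans and Beliefs

*3.1. Positions.* We relabel the signals as *positions* $y_a,y_b$, so that $+1$ is the right action exactly when $y_a>y_b$. A player *bids high* if she takes the action that is right when her own position is the higher one. This is $+1$ for $a$ and $-1$ for $b$. Otherwise she *bids low*. The players disagree exactly when both bid high or both bid low.

**Observation 1.** *There are affine relabelings $s_i\mapsto y_i$, bounded probability densities $f_a,f_b$, and a function $k$ with the sign of $y_a-y_b$, such that for all bounded measurable $q$,*
$$
\mathbb E[x\,q(y_a,y_b)]=\iint q\,k\,f_af_b\,dy_a\,dy_b. \tag{1}
$$
*Write $k_a(u,v)=|k(u,v)|$ and $k_b(u,v)=|k(v,u)|$ for the stake of a player at position $u$ whose partner is at $v$.*

*(i) For some $c\in(0,1]$, we have $k_i(u,v)\ge c\min\{|u-v|,1\}$, and $k_i(u,v)\le|u-v|/c$ whenever $|u-v|\le1$.*

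*(ii) Under [S.2], each $f_i$ is uniform on $[0,1]$ and $k=(y_a-y_b)\,\rho(y_a,1-y_b)$.*

*(iii) Under [S.1], $k=\psi(y_a-y_b)$, where $\psi(0)=0$, the derivative $\psi'$ is positive and convex, and $\iint\psi' f_af_b<\infty$. Put $\psi_a(w)=\psi(w)$, $\psi_b(w)=-\psi(-w)$ and $I_i=|\psi_i|+\psi_i'$. Then $\int I_i(u-v)f_j(v)\,dv$ is finite for every $u$. There are $R,\lambda_0>0$ such that for $|u|\ge R$,*
$$
\operatorname{sign}(u)\frac{f_j'(u)}{f_j(u)}\le-\lambda_0,
\qquad
\int_{\{v:\,v/u>1\}} I_i(u-v)f_j(v)\,dv\le Cf_j(u). \tag{2}
$$

The proof is in the Appendix.

*3.2. Plans.* Fix an equilibrium. Suppose $i$ uses plan $\pi$ and $j$ has position $v$. Let $Q_\pi(v)$ be the probability that $i$ bids high, averaged over dates with weights $\delta^t/\Gamma$. By (1), type $u$ chooses $\pi$ to minimize
$$
\ell_i(u,\pi)=\int\Big[(1-Q_\pi(v))\mathbf 1_{v<u}+Q_\pi(v)\mathbf 1_{v>u}\Big]k_i(u,v)f_j(v)\,dv .
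$$
Let $V_i(u)=\inf_\pi\ell_i(u,\pi)$. Let $e_i$ be the bracketed term under the equilibrium plan of type $u$. Thus $e_i$ is a function of the two positions, and it equals the discounted frequency of $i$'s mistakes. We have $L_i=2\int V_if_i=2\iint e_i|k|f_af_b$.

**Observation 2.** *The function $V_i$ is locally Lipschitz. For almost every $u$,*
$$
V_i'(u)=\int e_i\,\partial_uk_i(u,v)\,f_j(v)\,dv. \tag{3}
$$
*For every $u$, $V_i(u)$ is at most the smaller of $\int_{v>u}k_if_j\,dv$ and $\int_{v<u}k_if_j\,dv$.*

*Proof.* The stake vanishes at $u=v$. On a compact range $[u_1,u_2]$, the derivative $|\partial_uk_i|$ is bounded under [S.2]. Under [S.1] it is at most $\psi_i'(u_1-v)+\psi_i'(u_2-v)$, which is integrable against $f_j$. Hence the functions $\ell_i(\cdot,\pi)$ are differentiable and locally Lipschitz, uniformly in $\pi$, and their infimum is locally Lipschitz.

At almost every $u$, the function $V_i$ is differentiable and is touched from above by $\ell_i(\cdot,\pi)$, where $\pi$ is the equilibrium plan of $u$. The two derivatives then coincide, as in Milgrom and Segal (2002). This gives (3). The last claim follows from the plans that always bid high and always bid low. ∎

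*3.3. Beliefs.* Let $\mathbb P_0$ be the law under which positions are drawn *independently* from $f_a$ and $f_b$, and the equilibrium strategies are then played. Given the positions, play has the same law under $\mathbb P_0$ as in the actual game.

The probability of a history is a function of $y_a$ times a function of $y_b$. So under $\mathbb P_0$ the positions remain independent after any history $h$ of positive probability. Let $\mu_i^h$ be the conditional law of $y_i$. It is atomless, and its support can only shrink along play.

**Observation 3.** *For $\mu_i^h$-almost every $u$ that bids high at $h$ with positive probability,*
$$
\int_{v>u}k_i(u,v)\,\mu_j^h(dv)\ \le\ \Gamma\int_{v<u}k_i(u,v)\,\mu_j^h(dv). \tag{4}
$$
*The mirror-image inequality holds for low bids.*

*Proof.* Measure losses from $h$ onward, up to a common positive factor. Bidding high costs at least the left side, which is incurred at once. Bidding low forever costs at most the right side. ∎

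## 4. Two Properties of Equilibrium Play

Our first proposition says that the players cannot be wrong often unless they disagree.

**Proposition 1.** *Under [S.1] or [S.2], there is a function $\omega(y_a,y_b)\ge0$ with $\mathbb E_0\,\omega<\infty$, depending only on the signal structure, such that every Nash equilibrium satisfies*
$$
L_a+L_b\le\mathbb E_0\big[\omega\,|e_a-e_b|\big].
$$
*Under [S.2] and in the normal model, $\mathbb E_0\,\omega^{1+\gamma}<\infty$ for some $\gamma>0$.*

*Proof.* (1) Assume [S.2]. Write $\tilde\rho(y_a,y_b)=\rho(y_a,1-y_b)$. Let $\phi(y)=e^{\lambda y}$ with $\lambda=1+\max|\nabla\log\tilde\rho|$. Observation 2 gives $V_i(1)=0$, so
$$
\int_0^1(\phi V_i)'=-V_i(0)\le0 .
$$
Set $J_i=\partial_{y_i}\big(\phi(y_i)|k|\big)$, which is bounded. By (3), the last display says that $\iint e_iJ_i\le0$. Off the diagonal,
$$
J_a+J_b=|k|\left[\frac{\phi(y_a)-\phi(y_b)}{y_a-y_b}+\sum_i\phi(y_i)\big(\lambda+\partial_{y_i}\log\tilde\rho\big)\right]\ge2|k| .
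$$
Therefore
$$
L_i\le\iint e_i(J_i+J_j)\le\iint(e_i-e_j)J_j .
$$
Take $\omega=|J_a|+|J_b|$.

(2) Assume [S.1]. Let $\lambda(y)=\max_i|f_i'(y)/f_i(y)|$, and let $\phi$ solve
$$
\phi'=1+\lambda(y)|\phi|,\qquad\phi(0)=0 .
$$
Then $\phi$ is increasing, and $(\phi f_i)'\ge f_i$ for both players.

For $y\ge R$, both logarithmic derivatives are at most $-\lambda_0$, and $\lambda(y)$ cancels the more negative one. Hence $(\phi f_af_b)'\le f_af_b-\lambda_0\phi f_af_b$. Since $f_af_b\le Ce^{-2\lambda_0y}$ there, the function $e^{\lambda_0y}\phi f_af_b$ is bounded on $[R,\infty)$. The left tail is analogous, so
$$
|\phi(y)|f_a(y)f_b(y)\le Ce^{-\lambda_0|y|}. \tag{5}
$$

Define
$$
\underline\phi(y_a,y_b)=\min\{|\phi(y_a)|,|\phi(y_b)|\}\,\mathbf 1_{y_ay_b>0},
\qquad
\omega=2\,\psi'(y_a-y_b)\,\underline\phi .
$$
This weight is integrable. Where the position nearer to zero lies in $[-R,R]$, the factor $\underline\phi$ is bounded and $\psi'$ is integrable. Elsewhere, integrate over the farther position using (2), and then over the nearer one using (5). The stronger integrability in the normal model is checked in the Appendix.

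Observation 2 and (2) give $V_i(u)\le Cf_j(u)$ for $|u|\ge R$. By (5), $\phi f_iV_i$ tends to zero at both infinities. Integrate the inequality
$$
(\phi f_iV_i)'\ge f_iV_i+\phi f_iV_i'
$$
over $[-n,n]$, substitute (3), and add over the two players. Writing $\phi_n=\phi\,\mathbf 1_{[-n,n]}$, we obtain
$$
\sum_i\int_{-n}^nV_if_i\ \le\ o(1)+\iint S_n\,\psi'(y_a-y_b)\,f_af_b ,
$$
where $S_n=e_j\phi_n(y_j)-e_i\phi_n(y_i)$ on the region $y_i>y_j$. There are three cases.

- If $y_j\le0\le y_i$, then $S_n\le0$.
- If $0<y_j<y_i$, then $S_n\le(e_j-e_i)\phi(y_j)$ when $y_i\le n$, and $S_n\le\phi(y_j)$ otherwise.
- If $y_j<y_i<0$, then $S_n\le(e_i-e_j)|\phi(y_i)|$ when $y_j\ge-n$, and $S_n\le|\phi(y_i)|$ otherwise.

In all cases, $S_n\le\underline\phi\cdot\big(|e_a-e_b|+\mathbf 1_{\max_i|y_i|>n}\big)$. Let $n\to\infty$ and use the integrability of $\omega$. ∎

Our second proposition bounds the total number $D$ of dates at which $z_a(t)\ne z_b(t)$. We need an exponential moment, because Proposition 1 reweights the positions.

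**Proposition 2.** *Assume [S.1] or [S.2]. For each $n\ge1$ there is a constant $C_n$ with the following property. In every Nash equilibrium of a game with $\Gamma\ge2$, there is an event $\Omega$ such that*
$$
\mathbb P_0(\Omega^c)\le C_n\Gamma^{-n},
\qquad
\mathbb E_0\left[\mathbf 1_\Omega\exp\left(\frac{D}{C_n\sqrt\Gamma\log\Gamma}\right)\right]\le3 .
$$

*Proof.* We count the dates at which both players bid high. Set
$$
\Lambda=\frac{\Gamma}{c^2},\qquad
\kappa=\frac1{8\sqrt\Lambda},\qquad
r=\frac1{\lceil64\Lambda^2\Gamma^n\rceil},\qquad
\varepsilon=64\Lambda^2r\le\Gamma^{-n}.
$$
Under [S.2] let $M=2$. Under [S.1] let $M=\lceil R\rceil+2+\lceil(n+1)\lambda_0^{-1}\log\Gamma\rceil$. Divide the line into *cells*: the rays $(-\infty,-M)$ and $[M,\infty)$, and the $2M/r$ half-open intervals of length $r$ between them. Let
$$
G=\{|y_a|<M,\ |y_b|<M,\ |y_a-y_b|>\varepsilon\}.
$$

**Step 1.** *A potential.*

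Let $H_j(h)$ be the entropy of the cell containing $y_j$ under $\mu_j^h$. Let $q_j(h)=\max\{\inf\operatorname{supp}\mu_j^h,\,-M\}$, which never decreases along play. Define
$$
\chi(w)=\int_0^{\min\{w^+,\,2M\}}\frac{d\xi}{\min\{\xi+r,1\}},
\qquad
\Phi(h)=\sum_j\Big(H_j(h)+\int\chi\big(v-q_j(h)\big)\,\mu_j^h(dv)\Big).
$$
Then
$$
0\le\Phi\le\bar\Phi:=2\big[\log(2M/r+2)+\log(1/r)+2M\big].
$$
Each of the four terms of $\Phi$ is a $\mathbb P_0$-supermartingale. For the entropies this holds because conditioning reduces entropy on average. For the integrals it holds because $\chi(y_j-q_j)$ never increases along play.

Fix $h$ and drop it from the notation. Let $\beta_j$ be the probability that $j$ bids high. If $\beta_j>0$, let $\mu_j'$ be the law of $y_j$ after a high bid, and let $p_j$ be the new value of $q_j$. Let $K_j$ be the relative entropy of $\mu_j'$ with respect to $\mu_j$, computed on the cells, and put
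$$
\Delta_j=\int\big[\chi(v-q_j)-\chi(v-p_j)\big]\,\mu_j'(dv).
$$
The expected fall in $H_j$ is the mutual information between $j$'s cell and her bid, which is at least $\beta_jK_j$. So the expected fall in $\Phi$ is at least $\sum_j\beta_j(K_j+\Delta_j)$.

Call $h$ *regular* if both $\mu_j$ are supported in $[-M,\infty)$, both $\beta_j$ are positive, and $(\mu_a'\times\mu_b')(G^c)<1/4$.

**Step 2.** *At a regular history, $K_j+\Delta_j\ge\kappa$ for at least one player $j$.*

Suppose not. By regularity, $q_j$ and $p_j$ are the lowest points of the supports of $\mu_j$ and $\mu_j'$. Let $m_j$ be a median of $\mu_j'$. Regularity also gives $m_j<M$. Put
$$
d_j=p_j-q_j,\qquad\sigma_j=\min\{m_j-p_j+r,\,1\}.
$$
We claim that, for both players,
$$
\mu_j\big((-\infty,p_j-r]\big)\le\kappa,\qquad
\mu_j\big([m_j-r,\infty)\big)\ge\tfrac14,\qquad
d_j\le4\kappa\sigma_j\le\tfrac12. \tag{6}
$$

For the first inequality, let $U$ be the union of the cells below the cell of $p_j$. It contains $(-\infty,p_j-r]$, and $\mu_j'(U)=0$. Hence $K_j\ge-\log(1-\mu_j(U))\ge\mu_j(U)$.

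For the second, the cells from that of $m_j$ upward have $\mu_j'$-mass at least $1/2$. By Pinsker's inequality, their $\mu_j$-mass is at least $1/2-\sqrt{\kappa/2}\ge1/4$.

For the third, take $v\in[p_j,m_j]$. Since $v-q_j\le2M$,
$$
\chi(v-q_j)-\chi(v-p_j)\ge\int_0^{d_j}\frac{dw}{\sigma_j+w}\ge\frac{d_j}{\sigma_j+d_j}.
$$
Such $v$ have $\mu_j'$-mass $1/2$, so $d_j/(\sigma_j+d_j)<2\kappa$. As $\kappa\le1/8$, this proves (6).

Next let $\eta_i=(p_i-p_j)^+$. We show that
$$
\eta_i\le7\Lambda r\quad\Longrightarrow\quad m_j-p_i\le7\Lambda(\eta_i+r). \tag{7}
$$
There are types $u$ of player $i$, arbitrarily close to $p_i$, that satisfy (4). Since $d_j+\eta_i\le1/2+7/64$, every $v<u$ in the support of $\mu_j$ is within distance 1 of such a type. Apply Observation 1(i) to both sides of (4), and let $u\to p_i$:
$$
\int\min\{(v-p_i)^+,1\}\,\mu_j(dv)\le\Lambda\int(p_i-v)^+\,\mu_j(dv).
$$
Write $\zeta=\min\{m_j-r-p_i,\,1\}$. By (6), the left side is at least $\zeta/4$. On the support of $\mu_j$,
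$$
(p_i-v)^+\le\eta_i+r+d_j\mathbf 1_{v\le p_j-r}.
$$
By (6) again, the right side is therefore at most
$$
\Lambda(\eta_i+r+4\kappa^2\sigma_j)=\Lambda(\eta_i+r)+\sigma_j/16 .
$$
Since $\sigma_j\le\zeta+2r+\eta_i$, rearranging gives $\zeta\le6\Lambda(\eta_i+r)$. This bound is at most $48\Lambda^2r<1$, so $\zeta=m_j-r-p_i$, and (7) follows.

We now use (7) twice. Label the players so that $p_i\le p_j$. Then $\eta_i=0$, so $m_j-p_i\le7\Lambda r$. It follows that $\eta_j=p_j-p_i\le7\Lambda r$. Applying (7) with the roles reversed gives $m_i-p_j\le56\Lambda^2r$.

Both medians thus lie in $[p_i,\,p_i+63\Lambda^2r]$. Under $\mu_a'\times\mu_b'$, both positions lie in this interval with probability at least $1/4$. The interval is shorter than $\varepsilon$, which contradicts regularity.

**Step 3.** *Counting regular dates.*

Let $N$ be the number of dates at which the history is regular and both players bid high. By Steps 1 and 2, the expected fall in $\Phi$ at a regular history is at least $\kappa\beta_a\beta_b$. So, conditional on any history, the expected number of such dates still to come is at most $B:=\bar\Phi/\kappa$. Note that $1\le B\le C_n\sqrt\Gamma\log\Gamma$ for a suitable constant $C_n$.

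We use Khas'minskii's moment argument. Conditioning on the history just after the earliest of $l$ counted dates shows, by induction on $l$, that $\mathbb E_0\binom Nl\le B^l$. Therefore
$$
\mathbb E_0\,e^{N/(3B)}\le\mathbb E_0\Big(1+\frac1{2B}\Big)^N\le\sum_{l\ge0}2^{-l}=2 .
$$

**Step 4.** *The remaining dates.*

Discard the event that $\mathbb P_0(G^c\mid h_t)\ge1/4$ for some $t$. By Doob's maximal inequality, it has probability at most $4\,\mathbb P_0(G^c)\le C\Gamma^{-n}$.

Under [S.1], also discard the event that, for some $t$ and $i$,
$$
\mu_j^{h_t}\big((-\infty,-M+1)\big)\ge\tfrac12
\quad\text{or}\quad
\int_{v<-M}k_i(-M,v)\,\mu_j^{h_t}(dv)\ge\frac c{2\Gamma}.
$$
Both quantities are nonnegative martingales. By (2), their initial values are at most $Ce^{-\lambda_0M}\le C\Gamma^{-n-1}$. So this event also has probability at most $C\Gamma^{-n}$.

Outside it, every $u\le-M$ violates (4): the left side is at least $c/2$, while monotonicity of $\psi_i$ makes the right side smaller than $c/2$. Hence, after the first date at which both players bid high, both supports lie in $[-M,\infty)$. Under [S.2] they do so from the start.

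Outside the discarded events, then, both players bid high at no more than $N+1$ dates. Reflecting the positions exchanges high and low bids and preserves every property used above. It gives a count $N'$ and discarded events for the dates at which both bid low.

Let $\Omega$ be the complement of all the discarded events. On $\Omega$ we have $D\le N+N'+2$. By the Cauchy–Schwarz inequality,
$$
\mathbb E_0\big[\mathbf 1_\Omega\,e^{D/(6B)}\big]\le2e^{1/3}<3 .
$$
Enlarging $C_n$ completes the proof. ∎

## 5. Patience

**Theorem 1.** *Fix a signal structure satisfying [S.1] or [S.2], and let the two players have a common discount factor.*

*(i) For every $\epsilon>0$ there is $\Gamma_0$ such that $L_a+L_b\le\epsilon$ in every Nash equilibrium of every finite or infinite game with $\Gamma\ge\Gamma_0$.*

*(ii) Under [S.2] and in the normal model, every Nash equilibrium of a game with $\Gamma\ge2$ satisfies*
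$$
L_a+L_b\le C\,\frac{\log\Gamma}{\sqrt\Gamma}.
$$

*Proof.* At a date when the players agree, both are right or both are wrong. Each date has weight at most $1/\Gamma$. Hence $|e_a-e_b|$ is at most the expectation of $\min\{1,D/\Gamma\}$ given the positions, and Proposition 1 yields
$$
L_a+L_b\le\mathbb E_0\big[\omega\min\{1,D/\Gamma\}\big]. \tag{8}
$$
Let $B_n=C_n\sqrt\Gamma\log\Gamma$.

(i) Proposition 2 with $n=1$ gives $\mathbb E_0\min\{1,D/\Gamma\}\le(C_1+3B_1)/\Gamma$. So for any $l>0$, the right side of (8) is at most
$$
\mathbb E_0[\omega\mathbf 1_{\omega>l}]+l\,(C_1+3B_1)/\Gamma .
$$
Choose $l$ large and then $\Gamma$ large.

(ii) Take $n\ge(1+\gamma)/\gamma$, with $\gamma$ as in Proposition 1. Hölder's inequality gives $\mathbb E_0[\omega\mathbf 1_{\Omega^c}]\le C/\Gamma$. On $\Omega$ we use Young's inequality $\omega w\le\omega\log^+\omega+e^w$ with $w=D/B_n$:
$$
\mathbb E_0[\omega\mathbf 1_\Omega D/\Gamma]\le\frac{B_n}\Gamma\big(\mathbb E_0[\omega\log^+\omega]+3\big).
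$$
Substitute both bounds into (8). ∎

*An Example That Illustrates Theorem 1.* Let the positions be independent and uniform on $[0,1]$, with $x=y_a-y_b$. Suppose the players always agree, so that $e_a=e_b=e$.

Imitation alone does not force efficiency. Consider the rule that picks $+1$ exactly when $y_a>1/3$ and $y_b<2/3$. No type wishes to imitate another, since each threshold is the mean of the partner's position when it matters. But the highest type of $a$ knows that $+1$ is right, and she would not accept this rule.

Once the highest types get their way, $V_a(1)=V_b(1)=0$. Integration by parts and (3) then give
$$
\int V_a+\int V_b=-\int uV_a'(u)\,du-\int vV_b'(v)\,dv=-\iint e\,|y_a-y_b| .
$$
The left side is nonnegative, so $e=0$ almost everywhere. In the actual game the players cannot always agree, since disagreement is how they communicate. Proposition 2 shows that this takes a vanishing share of the horizon.

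The theorem also controls where play ends up. Let $L_i(t)$ be player $i$'s expected loss at date $t$ alone.

**Corollary 1.** *Under the assumptions of Theorem 1, let $\bar T=\infty$. In every Nash equilibrium, $\lim_tL_i(t)$ exists and is at most $L_i$. Consequently,*
$$
\limsup_{t\to\infty}\ \mathbb P\big(z_i(t)\ne\operatorname{sign}\mathbb E[x\mid s_a,s_b]\big)
$$
*tends to zero as $\delta\to1$, uniformly over Nash equilibria.*

*Proof.* The first step is the argument of Rosenberg, Solan and Vieille (2009). Let $\underline L(t)\le L_i(t)$ be the least expected loss attainable with $i$'s information at date $t$. It decreases to a limit $\underline L\le L_i$. Player $i$ could switch at date $t$ to repeating her currently best action. So
$$
(1-\delta)\sum_{t'\ge t}\delta^{t'-t}L_i(t')\le\underline L(t).
$$
Every term $L_i(t')$ is at least $\underline L$, so $(1-\delta)(L_i(t)-\underline L)\le\underline L(t)-\underline L\to0$.

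For any $\epsilon>0$, the probability of a mistake at date $t$ is at most
$$
\mathbb P\big(|\mathbb E[x\mid s_a,s_b]|\le\epsilon\big)+L_i(t)/(2\epsilon).
$$
The first term vanishes with $\epsilon$, and Theorem 1 controls the limit of the second. ∎

## 6. Myopia and the Limits of the Result

Strategic behavior is essential to Theorem 1. The next proposition follows the logic of Observation 3(i) in Migrow (2023).

**Proposition 3.** *In the normal model with unequal precisions, myopic players agree on the wrong action from date 1 onward with a positive probability that does not depend on $\Gamma$. For all large $\Gamma$, every Nash equilibrium gives both players strictly higher ex ante payoffs than myopic play.*

*Proof.* Here $\psi$ is odd and the $f_i$ are centered normal densities with different variances (see the Appendix). At date 0, a myopic player bids high exactly when her position is positive. After two high bids, player $i$ uses the threshold $\theta_i>0$ that solves
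$$
\int_0^\infty\psi(\theta_i-v)f_j(v)\,dv=0 .
$$
The ratio $f_a/f_b$ is strictly monotone on $(0,\infty)$, and $\psi(\theta-v)$ changes sign only at $v=\theta$. So the two equations cannot have the same solution. Label the players so that $\theta_i<\theta_j$.

If $\theta_i<y_i<y_j<\theta_j$, then at date 1 player $i$ bids high and player $j$ bids low. Both are wrong. Their bids reveal that $y_i>\theta_i$ and $y_j<\theta_j$, which strengthens the preference of every remaining type for her last bid. All these types repeat their bids, and nothing further is revealed.

The myopic loss is therefore bounded away from zero for $\Gamma\ge2$. Theorem 1 gives the last claim. ∎

We close with four remarks on the scope of the theorem.

*The rate.* Date-0 actions use only one signal, so each loss is at least a positive constant times $1/\Gamma$. In part (ii), the true order of the worst equilibrium loss thus lies between $\Gamma^{-1}$ and $\Gamma^{-1/2}\log\Gamma$.

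*Extreme types.* Some condition on them is necessary. Let the signals be independent and uniform on $[0,1]$, and let $x=s_a+s_b-1/4$. Every type has a positive expectation of $x$, so always playing $+1$ is an equilibrium. Each player loses $1/192$, whatever the value of $\Gamma$.

*Unequal patience.* Suppose the effective horizons are $\Gamma_a\le\Gamma_b$. Proposition 1 holds with each $e_i$ computed from $i$'s own weights, and Proposition 2 holds with $\Gamma=\Gamma_b$. The two sets of weights differ in total variation by at most $\Gamma_b/\Gamma_a-1$. So (8) acquires the extra term $(\Gamma_b/\Gamma_a-1)\,\mathbb E_0\,\omega$, and the losses still vanish if $\Gamma_a\to\infty$ and $\Gamma_b/\Gamma_a\to1$.

*Three players.* Proposition 1 uses only that no type gains by imitating another type or by taking a constant action. With three players these constraints do not suffice.

Take the normal model with three equally precise signals, and let everyone follow the sign of the signal that is largest in absolute value. If $o$ is the more extreme of the two signals that $i$ does not see, this rule picks $\operatorname{sign}(s_i+o)$. By symmetry of the remaining signal, this is $i$'s best action given $(s_i,o)$. The rule therefore meets both constraints and involves no disagreement, yet it is inefficient. We do not claim that it arises in an equilibrium of the repeated game.

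## 7. Conclusions

For two equally patient players, under [S.1] or [S.2], the multiplicity of equilibria becomes irrelevant for payoffs as the horizon grows. The incentive to imitate other types, which upsets myopic play under asymmetry, drives every equilibrium toward the complete-information outcome.

The aggregation we prove is approximate, and we make no claim of exact aggregation at a fixed discount factor. We also do not know the sharp rate, or whether the theorem extends to signals with irregular tails, to substantially different degrees of patience, or to three players. The last case would need incentive constraints beyond those used in Proposition 1.

## References

Aaronson, S. (2005). "The Complexity of Agreement." *Proceedings of STOC*. arXiv:cs/0406061.

Balder, E. J. (1988). "Generalized Equilibrium Results for Games with Incomplete Information." *Mathematics of Operations Research* 13.

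Brandl, F. (2025). "The Social Learning Barrier." arXiv:2504.12136.

Chen, Y., N. Kartik and J. Sobel (2008). "Selecting Cheap-Talk Equilibria." *Econometrica* 76.

Frongillo, R., E. Neyman and B. Waggoner (2021). "Agreement Implies Accuracy for Substitutable Signals." arXiv:2111.03278.

Gale, D. and S. Kariv (2003). "Bayesian Learning in Social Networks." *Games and Economic Behavior* 45.

Huang, W., P. Strack and O. Tamuz (2024). "Learning in Repeated Interactions on Networks." *Econometrica* 92.

Li, H., S. Rosen and W. Suen (2001). "Conflicts and Common Interests in Committees." *American Economic Review* 91.

Liu, S. L. (2026). "Faster than Autarky." arXiv:2612.00118.

Migrow, D. (2023). "Strategic Observational Learning." arXiv:2212.09889.

Milgrom, P. and I. Segal (2002). "Envelope Theorems for Arbitrary Choice Sets." *Econometrica* 70.

Mossel, E., M. Mueller-Frank, A. Sly and O. Tamuz (2020). "Social Learning Equilibria." *Econometrica* 88.

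Mossel, E., A. Sly and O. Tamuz (2015). "Strategic Learning and the Topology of Social Networks." *Econometrica* 83.

Mueller-Frank, M. (2014). "Does One Bayesian Make a Difference?" *Journal of Economic Theory* 154.

Ostrovsky, M. (2012). "Information Aggregation in Dynamic Markets with Strategic Traders." *Econometrica* 80.

Rosenberg, D., E. Solan and N. Vieille (2009). "Informational Externalities and Emergence of Consensus." *Games and Economic Behavior* 66.

Rosenberg, D., E. Solan and N. Vieille (2013). "Strategic Information Exchange." *Games and Economic Behavior* 82. arXiv:1007.4427.

Sato, H. and R. Shirakawa (2026). "Allocating Common-Value Goods." arXiv:2512.20001.

## Appendix

**Proof of Observation 1.** Under [S.2], take $y_a=s_a$ and $y_b=1-s_b$. The claims follow because $\rho$ is bounded above and away from zero.

Under [S.1], define
$$
\Psi(w)=\int x\,e^{xw-A_a(x)-A_b(x)}\,dF(x).
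$$
For $x\ge0$ and any $v$, we have $e^{A_i(x)}\ge e^{xv}\int_v^\infty g_i$. There is a similar bound for $x\le0$. As $g_i$ has full support, $e^{-A_i(x)}$ decays faster than any exponential in $|x|$. Hence $\Psi$ is smooth, and
$$
\Psi'(w)=\int x^2e^{xw-A_a(x)-A_b(x)}\,dF(x)
$$
is positive and convex. Since $F$ gives positive probability to both signs, $\Psi(w)\to\pm\infty$ as $w\to\pm\infty$. Let $s^*$ be the unique zero of $\Psi$, and set
$$
y_a=s_a-s^*,\quad y_b=-s_b,\quad f_a(y)=g_a(y+s^*),\quad f_b(y)=g_b(-y),\quad\psi(w)=\Psi(w+s^*).
$$
Fubini's theorem gives (1) and $\iint\psi'f_af_b=\mathbb E x^2$. Part (i) holds because $\psi'$ is continuous and positive. For every value of $s_i$,
$$
\int\big(|\Psi|+\Psi'\big)(s_i+s_j)\,g_j(s_j)\,ds_j\le\int\big(|x|+x^2\big)e^{xs_i-A_i(x)}\,dF(x)<\infty ,
$$
which is the finiteness claim in (iii).

On each tail, $f_j$ is integrable and log-concave. Its logarithmic derivative is therefore eventually bounded away from zero, with the sign stated in (2). In particular, $f_j$ is bounded. Take $R$ large enough that this bound and log-concavity both hold beyond $\pm R$. For $u\ge R$ and $w\ge0$, log-concavity gives
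$$
\frac{f_j(u+w)}{f_j(u)}\le\frac{f_j(R+w)}{f_j(R)}.
$$
Multiply by $I_i(-w)$ and integrate over $w\ge0$. The right side has a finite integral that does not depend on $u$, which proves the second inequality in (2). The left tail is analogous. ∎

**The normal model.** Let the prior have mean zero and precision $\tau_0$. Let player $i$ observe $x$ plus normal noise of precision $\tau_i$, and multiply her observation by $\tau_i$. Then $s_i\mid x\sim N(\tau_ix,\tau_i)$. So [S.1] holds, with $g_i$ the $N(0,\tau_i)$ density and $A_i(x)=\tau_ix^2/2$.

Put $\tau=\tau_0+\tau_a+\tau_b$ and $\tau_*=\min\{\tau_a,\tau_b\}$. Then $s^*=0$, and $\psi(w)$ is a positive multiple of $we^{w^2/(2\tau)}$. In the proof of Proposition 1 we have $\lambda(y)=|y|/\tau_*$, so
$$
|\phi(y)|=e^{y^2/(2\tau_*)}\int_0^{|y|}e^{-\xi^2/(2\tau_*)}\,d\xi\le Ce^{y^2/(2\tau_*)}.
$$
On the region $0<y_j<y_i$, write $u=y_j$ and $w=y_i-y_j$. Since $y_i^2\ge u^2+w^2$,
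$$
\omega^{1+\gamma}f_af_b\le C(1+w^2)^{1+\gamma}\exp\left\{-\frac{u^2}2\Big(\frac1{\tau_a}+\frac1{\tau_b}-\frac{1+\gamma}{\tau_*}\Big)-\frac{w^2}2\Big(\frac1{\tau_i}-\frac{1+\gamma}\tau\Big)\right\}.
$$
Both bracketed coefficients are positive at $\gamma=0$, and hence for small $\gamma>0$. The region where both positions are negative is symmetric, and $\omega$ vanishes when their signs differ. Thus $\mathbb E_0\,\omega^{1+\gamma}<\infty$, which completes the proof of Proposition 1. ∎
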